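# Dual Robustness with Horizon-Free Memory in Finite Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning agent may face one adversary that attacks its return and others that attack its safety. If no violation is tolerated, a stationary policy handles all of them. If the safety requirements carry risk budgets, memory can be necessary, and the usual discretization bounds on that memory diverge as the discount factors approach one. We remove this dependence for finite simultaneous-move Markov games in which states and past actions are observed. With $n$ states and $d$ criteria, every vector of worst-case guarantees can be attained within additive error $\varepsilon$ using $O(nd\log(d/\varepsilon))$ bits of memory. The bound is independent of the discount factors, the transition probabilities and the numbers of actions. The criteria may combine normalized discounted returns with undiscounted safety and reach-avoid probabilities. Consequently, their trade-off can be approximated in exponential space. The proof matches value iteration on a fixed grid of Lagrange multipliers with a finite library of stationary policies. It also yields both Mertens conjectures for finite zero-sum stochastic games with observed states and actions and a fixed type known to one player: the limit value exists, and the informed player guarantees it uniformly. The type may affect both rewards and transitions.

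## 1 Introduction

Reinforcement learning (RL) policies are expected to operate for long periods under disturbances that their designers do not control. A disturbance can lower the return or cause a constraint violation, and the worst disturbance for one purpose is generally not the worst for the other. A single policy must therefore carry several worst-case guarantees without knowing which one is under attack.

Safe RL treats safety as a constraint. Altman develops the theory of constraints in expectation without an adversary [2]. Li et al. introduce dual robustness, with a safety adversary and a performance adversary [1]. Their dynamics are deterministic and their constraint is hard, so safety reduces to a restriction on the actions at each state. Under random dynamics a hard constraint is often infeasible, and a bound on the violation probability takes its place. This leads to multi-objective stochastic games. For turn-based games, Chen et al. show that exact guarantees can require infinite memory [3], and Brenguier and Forejt solve stopping games with two objectives [4]. Ashok et al. approximate turn-based games with several reachability objectives, without a convergence rate [5]. For simultaneous moves, Kamble et al. construct finite-memory policies in discounted repeated games, with error bounds that grow with the horizon [6].

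Robust RL against an adversary of unknown type is a game with incomplete information on one side, a model due to Aumann and Maschler [7]. Mertens conjectured that long zero-sum games have a limit value, and that a better-informed player can guarantee it without knowing the horizon [8]. Ziliotto disproved both statements for games with an evolving hidden state [9]. For a fixed hidden type and an observed state, positive results cover absorbing games [10], [11], recursive games [12], and transitions controlled by the informed player [13]. To our knowledge, the case of general transitions controlled by both players has remained open.

These questions share an obstacle. Rounding a risk budget or a belief causes a small error at each step, and the number of relevant steps is unbounded. The closest earlier work is that of Ziliotto [11], who controls this error in absorbing games and then applies semialgebraic methods to the discretized game. We control it for arbitrary finite state dynamics. Throughout, the game is finite and states and past actions are observed. The contributions are as follows.

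- For discounted criteria, we prove that a fixed grid of multipliers and a finite library of stationary policies approximate all worst-case guarantees within $\varepsilon$. Their sizes do not depend on the discount factors (Theorem 2).
- We extend the memory bound to undiscounted safety and reach-avoid criteria, and obtain an exponential-space approximation algorithm (Theorem 3). For fixed $n\ge2$ and $d\ge2$, the order $\log(1/\varepsilon)$ of the number of bits is optimal among bounds independent of the action sets (Proposition 4).
- We prove that the guarantees converge along every semialgebraic path of discount factors (Theorem 4). We then prove both Mertens conjectures for stochastic games with a fixed type known to one player (Theorem 5).

## 2 Background

Let $\mathcal X$ be a set of $n$ states, and let $\mathcal U$ and $\mathcal A$ be the finite action sets of the protagonist and the adversary. At time $t$ the players choose $u_t$ and $a_t$ simultaneously. Both then observe $(u_t,a_t,x_{t+1})$. Policies may be randomized and history dependent.

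### 2.1 Safe RL with Risk Budgets

Given constraint functions $h_j$ and budgets $\delta_j$, the dually robust problem is

$$
\begin{gathered}
\sup_\pi\ \inf_\mu\ \mathbb E^{\pi,\mu}\sum_{t\ge0}(1-\gamma)\gamma^t r(x_t,u_t,a_t)\\
\text{s.t.}\quad \sup_{\mu_j}\ \Pr{}^{\pi,\mu_j}\{\exists t:\ h_j(x_t)<0\}\le\delta_j\quad\text{for every } j .
\end{gathered}\tag{1}
$$

With deterministic dynamics and zero budgets, this is the simultaneous-move problem of [1] on the maximal robust invariant set.

### 2.2 Robust RL with a Hidden Type

A type $i\in\{1,\dots,d\}$ is drawn once from a prior $p$ and told only to the adversary. It determines the transition kernel $f_i$ and the reward $r_i\in[0,1]$. Rewards are not observed. Let $v_\lambda(x,p)$ be the value with payoff $\sum_t\lambda(1-\lambda)^t r_i(x_t,u_t,a_t)$, and let $v^T(x,p)$ be the value with the average payoff over $T$ steps.

The adversary *uniformly guarantees* a number $c$ if, for every $\varepsilon>0$, it has a policy and a $T_0$ such that the expected $T$-step average is at most $c+\varepsilon$ for all $T\ge T_0$ and all protagonist policies.

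## 3 Horizon-Free Approximation of Constrained Zero-sum Markov Games

We write $\Delta$ for the probability simplex in $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm, and $\odot$ for the coordinatewise product. Vector inequalities are coordinatewise. The support function of a set $E$ is $p\mapsto\sup_{z\in E}p\cdot z$, defined for all $p\ge0$.

### 3.1 Guarantee Sets

**Definition 1 (criteria).** Criterion $i\in\{1,\dots,d\}$ consists of a kernel $f_i(y\mid x,u,a)$, a reward $r_i(x,u,a)\in[0,1]$, a discount $\gamma_i(x)\in[0,1]$ and a tail payoff $b_i\in\{0,1\}$. Put $\lambda_i=1-\gamma_i$ and $\Gamma_t=\prod_{s<t}\gamma_i(x_s)$. The payoff, with the expectation taken under $f_i$, is

$$
J_i(x,\pi,\mu)=\mathbb E\Big[\sum_{t\ge0}\Gamma_t\,\lambda_i(x_t)\,r_i(x_t,u_t,a_t)+b_i\Gamma_\infty\Big]\in[0,1].
$$

The game is *discounted* if $\gamma_i(x)<1$ for all $i$ and $x$.

A constant $\gamma_i<1$ gives a discounted return. The probability of persistent safety has $r_i=0$ and $b_i=1$, with $\gamma_i=1$ on safe states and $\gamma_i=0$ elsewhere. A reach-avoid probability has $b_i=0$ and $r_i$ equal to the indicator of the goal, with $\gamma_i=0$ on goal and unsafe states and $\gamma_i=1$ elsewhere.

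**Definition 2 (guarantee set).** Let $V_i^\pi(x)=\inf_\mu J_i(x,\pi,\mu)$. Define

$$
K(x)=\{z\in[0,1]^d:\ z\le V^\pi(x)\text{ for some }\pi\},\qquad v(x,p)=\sup_{z\in K(x)}p\cdot z .
$$

By Kuhn's theorem, private randomization can be absorbed into a history-dependent policy, so $K(x)$ is convex. Problem (1) optimizes one coordinate over $K(x)$ subject to lower bounds on the others, and $p$ is its vector of Lagrange multipliers. When all $\gamma_i\equiv1-\lambda$, the function $v$ equals $v_\lambda$ on $\Delta$.

Let $\eta\in(0,1]$ be such that, at every $(x,u,a)$, any two of the laws $f_i(\cdot\mid x,u,a)$ are equal or at $\ell_1$-distance at least $\eta$. Such an $\eta$ always exists. With common dynamics, as in (1), we take $\eta=1$. For $\varepsilon\in(0,1/4]$ set

$$
\kappa=\min\Big\{\eta,\frac{\varepsilon}{100d}\Big\},\qquad N=\lceil\kappa^{-(5n+7)}\rceil,\qquad M=nN^{2d}.\tag{2}
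$$

In the rest of Section 3 the game is discounted.

**Definition 3 (operators).** For fixed $(x,u,a)$, abbreviate $P_i(y)=\gamma_i(x)f_i(y\mid x,u,a)$. For vectors $(z^y)_{y\in\mathcal X}$ and support functions $(w_y)_{y\in\mathcal X}$, put

$$
S_{x,u,a}(z^\bullet)_i=\lambda_ir_i+\sum_yP_i(y)z^y_i,\qquad
(B_{x,u,a}w)(p)=\sum_ip_i\lambda_ir_i+\sum_yw_y(p\odot P(y)).
$$

For nonempty sets $E(y)\subseteq[0,1]^d$, let $\mathcal TE(x)$ consist of those $z\in[0,1]^d$ for which there are a mixed action $\pi$ and vectors $z^{u,a,y}\in E(y)$ with

$$
z\le\sum_u\pi(u)\,S_{x,u,a}(z^{u,a,\bullet})\quad\text{for every }a.\tag{3}
$$

If $w_y$ is the support function of $E(y)$, then $B_{x,u,a}w$ is the support function of $\{S_{x,u,a}(z^\bullet):z^y\in E(y)\}$.

**Proposition 1.** $K(x)\subseteq\mathcal TK(x)$ for every $x$.

*Proof.* Given a policy, take its first mixed action, and let $z^{u,a,y}$ be the worst-case value vector of its continuation after $(u,a,y)$. For each criterion, the adversary can play $a$ and then respond almost optimally to each continuation. This gives (3). ∎

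### 3.2 Multiplier Value Iteration

We bound $K$ from outside by polytopes with fixed normals, following Judd et al. [14]. Let $\Delta_N=\Delta\cap N^{-1}\mathbb Z^d$. For $H:\mathcal X\times\Delta_N\to[0,1]$, put

$$
\begin{aligned}
E_H(x)&=\{z\in[0,1]^d:\ q\cdot z\le H(x,q)\ \text{for all }q\in\Delta_N\},\\
(T_NH)(x,q)&=\max\{q\cdot z:\ z\in\mathcal TE_H(x)\}.
\end{aligned}
$$

The maximum is a linear program in $z$, $\pi(u)$ and the products $\pi(u)z^{u,a,y}$.

> **Algorithm 1: Multiplier Value Iteration.**
> Start with $H_0\equiv1$. For $k=0,1,\dots$, set $H_{k+1}=T_NH_k$.

**Proposition 2.** The iterates decrease to the greatest fixed point $H^*$ of $T_N$. The sets $E=E_{H^*}$ satisfy $K\subseteq E$ and $\mathcal TE\subseteq E$. For every $q\in\Delta_N$, the maximum of $q\cdot z$ over $E(x)$ is attained at a point of $\mathcal TE(x)$.

*Proof.* The map $T_N$ is monotone. Hence the iterates decrease to some $H^*$ with $T_NH^*\le H^*$, and $H^*$ dominates every $H$ with $H\le T_NH$. Passing to a convergent subsequence of maximizers and their decompositions (3) gives $H^*\le T_NH^*$. The equality $T_NH^*=H^*$ implies both claims about $\mathcal TE$.

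Let $H$ be the restriction of $v$ to the grid. Then $K\subseteq E_H$, so Proposition 1 gives $H\le T_NH$. Thus $H\le H^*$ and $K\subseteq E$. ∎

### 3.3 Policy Libraries

We bound $K$ from inside using promised continuation values, as in the self-generation method of Abreu et al. [15].

**Definition 4 (library).** A library is a finite nonempty list of modes. Mode $m$ has a stationary policy $\pi^m$, a switching rule $\sigma^m(\cdot\mid x,u,a,y)$ supported on $\{1,\dots,m\}$, and promises $\zeta^m(x)\in\mathbb R^d_{\ge0}$. The library is *self-consistent* if, for all $m,x,a$,

$$
\zeta^m(x)\le\sum_u\pi^m(u\mid x)\,S_{x,u,a}(z^{u,a,\bullet}),\qquad
z^{u,a,y}=\sum_{k\le m}\sigma^m(k\mid x,u,a,y)\,\zeta^k(y).\tag{4}
$$

Its value is $w_x(p)=\max_m p\cdot\zeta^m(x)$.

A library is executed by drawing an initial mode, acting with the policy of the current mode, and updating the mode by its switching rule. The mode is the only memory.

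**Proposition 3.** A self-consistent library started at $x$ in mode $m$ guarantees $\zeta^m(x)$, even if the adversary observes the modes. In particular, all promises lie in $[0,1]^d$.

*Proof.* Iterating (4) bounds $\zeta_i^m(x)$ by the expected payoff of the first $T$ steps plus $\mathbb E[\Gamma_T\zeta_i^{m_T}(x_T)]$. The last term tends to zero. ∎

The next theorem is the central step. Unless a library is already close to $E$, one new mode improves it by an amount independent of the discounts. The argument adapts the local bump construction in Perron's method for viscosity solutions [16].

**Theorem 1 (library improvement).** For a self-consistent library in a discounted game, at least one of the following holds.

1. $w_x(p)\ge p\cdot z-(d+2)\kappa$ for all $x\in\mathcal X$, $p\in\Delta$ and $z\in E(x)$.
2. One mode can be appended, preserving self-consistency, whose promise satisfies $p\cdot\zeta(x)>w_x(p)+N^{-2}$ for some $x\in\mathcal X$ and $p\in\Delta$.

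*Proof.* **Step 1: a contact point.** Let $\phi(t)=t-\kappa t(1-t)$, applied coordinatewise to vectors. It maps $[0,1]$ to itself, is convex, increasing and 2-Lipschitz, and satisfies $t-\kappa\le\phi(t)\le t$. Define

$$
\Phi=\max_{x\in\mathcal X,\ p\in\Delta,\ z\in E(x)}\ \big\{p\cdot\phi(z)+\kappa\|p\|^2-\kappa|\operatorname{supp}p|-w_x(p)\big\}.
$$

The maximum exists by upper semicontinuity. If $\Phi\le\kappa$, the first alternative holds. Suppose $\Phi>\kappa$. Take a maximizer $(x^*,p^*,z^*)$ and put $I=\operatorname{supp}p^*$.

We claim that $p_i^*\ge\kappa/3$ for $i\in I$. If $t=p^*_i<1$, write $p^*=(1-t)\tilde p+t\mathbf e_i$, where $\mathbf e_i$ is a unit vector and $\tilde p_i=0$. Replacing $p^*$ by $\tilde p$ raises the third term of the objective by $\kappa$ and lowers each other term by at most $t$. Hence $3t\ge\kappa$.

From now on, multipliers $p$ range over the face $\Delta(I)$, and norms involve only coordinates in $I$. Put $c=\Phi+\kappa|I|$ and

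$$
G(p,z)=p\cdot\phi(z)+\kappa\|p\|^2-c .
$$

Maximality gives

$$
w_y(p)\ge G(p,z)\quad\text{for all }y\text{ and }z\in E(y),\qquad w_{x^*}(p^*)=G(p^*,z^*).\tag{5}
$$

Since $\Phi>\kappa$ and $w\ge0$, we have $2\kappa<c\le1+\kappa$.

**Step 2: linearization.** Let $q^0_i=p_i^*\phi'(z_i^*)$. Round its direction to a point of $\Delta_N$ supported in $I$, keeping the coordinate sum. The resulting vector $q\ge0$ satisfies $\|q\|\le2$ and $\|q-q^0\|\le2\sqrt d/N\le\kappa^{5n+6}$. Define

$$
\xi_i=\phi(z_i^*)+\kappa(2p_i^*-\|p^*\|^2)-c,\qquad L(p,z)=p\cdot\xi+q\cdot(z-z^*).
$$

Then $-2\le\xi_i\le\phi(z_i^*)-\kappa$. For $z\in[0,1]^d$, direct expansion gives

$$
G-L=\kappa\|p-p^*\|^2+\kappa\sum_ip_i^*(z_i-z_i^*)^2+(p-p^*)\cdot(\phi(z)-\phi(z^*))+(q^0-q)\cdot(z-z^*).
$$

Writing $\alpha=\|p-p^*\|$ and $\beta=\|z-z^*\|$, we obtain

$$
G-L\ge\kappa\alpha^2+\tfrac13\kappa^2\beta^2-(2\alpha+\kappa^{5n+6})\beta.\tag{6}
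$$

**Step 3: the new promise.** By Proposition 2, choose for each $y$ a point $z_y\in\mathcal TE(y)$ that maximizes $q\cdot z$ over $E(y)$. By (5),

$$
G(p^*,z_{x^*})\le G(p^*,z^*)=L(p^*,z^*)\le L(p^*,z_{x^*}).
$$

Hence (6) gives $\|z_{x^*}-z^*\|\le3\kappa^{5n+4}\le\kappa^{5n+3}$.

Consider the $n$ disjoint intervals $(\kappa^{5k+3},\kappa^{5k-2})$, $k=1,\dots,n$. The distance $\|z_{x^*}-z^*\|$ lies in none of them. So one of them contains no distance $\|z_y-z^*\|$. For that $k$ set

$$
\rho=\kappa^{5k+1}\le\kappa^6,\qquad \tau=\tfrac12\kappa\rho^2>N^{-2},\qquad C=\{y:\|z_y-z^*\|\le\kappa^2\rho\}.
$$

Then $x^*\in C$, and $\|z_y-z^*\|\ge\rho/\kappa^3$ for $y\notin C$. Since $\kappa\le1/100$ and $\kappa^{5n+6}\le\rho$, inequality (6) yields

$$
G\ge L+\tau\quad\text{if }\alpha\ge\rho\text{ and }\beta\le\kappa^2\rho,\tag{7}
$$

$$
G\ge L+\tau\quad\text{if }\alpha\le3\rho\text{ and }\beta\ge\rho/\kappa^3,\tag{8}
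$$

$$
G\ge L+\tau-7\rho^2/\kappa^2\quad\text{if }\alpha\le\rho.\tag{9}
$$

Indeed, in these three cases the right side of (6) is at least $\alpha(\kappa\alpha-3\beta)$, $\beta(\kappa^2\beta/3-7\rho)$ and $-27\rho^2/(4\kappa^2)$, respectively.

Define the new promise by

$$
\zeta_i(y)=\max\{0,\ \xi_i+q\cdot(z_y-z^*)+\tau\}\qquad(y\in C,\ i\in I),
$$

with all other entries zero. Let $w_y^+(p)=\max\{w_y(p),\,p\cdot\zeta(y)\}$. Then

$$
w_y^+(p)\ge L(p,z)+\tau\quad\text{for all }y,\ z\in E(y)\text{ and }\|p-p^*\|\le3\rho.\tag{10}
$$

To see this, note that $L(p,z)\le L(p,z_y)$. For $y\in C$ use the new promise. For $y\notin C$ use (5) and (8) at $z_y$.

**Step 4: a global one-step inequality.** Fix $(x,u,a)$ and vectors $z^y\in E(y)$. Write $B=B_{x,u,a}$ and $\bar z=S_{x,u,a}(z^\bullet)$. For $p\in\Delta(I)$ define

$$
\omega_0=p\cdot\lambda,\quad p^0=\frac{p\odot\lambda}{\omega_0},\qquad
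\omega_y=p\cdot P(y),\quad p^y=\frac{p\odot P(y)}{\omega_y},
$$

omitting terms of weight zero. The weights sum to one and the points have mean $p$. With $D=\sum_y\omega_y\|p^y-p\|^2$, the variance identity gives

$$
\sum_y\omega_y\|p^y\|^2\ge\|p\|^2+D-\omega_0 .
$$

Jensen's inequality and $r_i\ge\phi(r_i)$ give $\lambda_ir_i+\sum_yP_i(y)\phi(z_i^y)\ge\phi(\bar z_i)$. Apply (5) at each $(p^y,z^y)$ and use $c\ge2\kappa$. The result is

$$
(Bw^+)(p)\ge(Bw)(p)\ge G(p,\bar z)+\kappa(\omega_0+D).\tag{11}
$$

This calculation is valid for any transition laws.

**Step 5: a local one-step inequality.** In the same setting, we claim that

$$
(Bw^+)(p)\ge L(p,\bar z)+\tau\quad\text{if }\|p-p^*\|\le\rho.\tag{12}
$$

Such a $p$ has $p_i\ge\kappa/4$ for $i\in I$. There are three cases.

*(i) Some $i\in I$ has $\lambda_i>\rho$.* Then $\kappa\omega_0\ge\kappa^2\rho/4\ge7\rho^2/\kappa^2$, so (9) and (11) prove the claim.

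*(ii) All $\lambda_i\le\rho$ on $I$, and the laws $f_i,f_j$ differ for some $i,j\in I$.* Then $\|P_i-P_j\|_1\ge\kappa-2\rho\ge\kappa/2$. One of the two indices, say $i$, therefore satisfies $\sum_y|P_i(y)-\omega_y|\ge\kappa/4$. By Cauchy–Schwarz,

$$
D\ge\Big(\sum_y\omega_y|p_i^y-p_i|\Big)^2=\Big(p_i\sum_y|P_i(y)-\omega_y|\Big)^2\ge\frac{\kappa^4}{256}.
$$

Thus $\kappa D\ge7\rho^2/\kappa^2$, and (9) and (11) again prove the claim.

*(iii) All $\lambda_i\le\rho$ on $I$, and the laws coincide on $I$.* Both sides of (12) are affine in the common law. We may therefore assume a single successor $y$. Write $z=z^y$, so that $\bar z_i=z_i+\lambda_i(r_i-z_i)$.

If $\|\bar z-z^*\|\ge\rho/\kappa^3$, use (8) and (11). Otherwise

$$
\|z-z^*\|\le\rho/\kappa^3+\sqrt d\,\rho\le2\kappa^3 .
$$

Also $p_i^y-p_i=p_i(\omega_0-\lambda_i)/(1-\omega_0)$, so $\|p^y-p^*\|\le3\rho$. Applying (10) at $p^y$ gives

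$$
(Bw^+)(p)-L(p,\bar z)-\tau\ge\sum_{i\in I}\lambda_i\Big\{p_i\big[r_i-\xi_i-q\cdot(z-z^*)-\tau\big]-q_i(r_i-z_i)\Big\}.
$$

Replace $(p,z,q,\tau)$ inside the braces by $(p^*,z^*,q^0,0)$. This changes each braced expression by at most $5\rho+4\|z-z^*\|\le9\kappa^3$. By convexity of $\phi$, the expression becomes

$$
p_i^*\big[r_i-\xi_i-\phi'(z_i^*)(r_i-z_i^*)\big]\ge p_i^*\big[\phi(z_i^*)-\xi_i\big]\ge\kappa^2/3>9\kappa^3 .
$$

So each original expression is nonnegative, which proves (12).

**Step 6: self-consistency.** At $x\notin C$ the new promise is zero, so any action and switching rule satisfy (4). At $x\in C$, take $\pi$ and $z^{u,a,y}$ from the decomposition (3) of $z_x$, and let the new mode play $\pi$. For every $a$ and $p\in\Delta(I)$,

$$
\sum_u\pi(u)(B_{x,u,a}w^+)(p)\ge L(p,z_x)+\tau.\tag{13}
$$

If $\|p-p^*\|\le\rho$, this follows by averaging (12), because $L$ is affine and nondecreasing in $z$. Otherwise, average (11). Since $G$ is convex and nondecreasing in $z$, the left side is at least $G(p,z_x)$, and (7) applies.

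Fix $a$. As the new switching rule varies, the right side of (4) ranges over a compact convex set of nonnegative vectors. Its support function is the left side of (13). By the minimax theorem, one switching rule makes coordinate $i$ at least $\xi_i+q\cdot(z_x-z^*)+\tau$ for all $i\in I$. Together with nonnegativity, this gives (4).

Finally, $p^*\cdot\zeta(x^*)\ge L(p^*,z_{x^*})+\tau\ge w_{x^*}(p^*)+\tau$. ∎

**Remark 1.** Before truncation at zero, the new promises on $C$ differ, on the coordinates in $I$, only by multiples of $\mathbf 1$. Movement within $C$ is thus governed by the scalar potential $q\cdot z_y$, whose one-step inequality is exact. This is why long stays in $C$ cause no accumulated rounding error.

**Theorem 2 (horizon-free approximation).** Every discounted game has a self-consistent library with at most $M$ modes such that, for each $x$ and $z\in E(x)$, some distribution $\nu$ on modes satisfies

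$$
\sum_m\nu_m\zeta^m(x)\ge z-(d+2)\kappa\mathbf 1 .
$$

In particular, the support function $e(x,\cdot)$ of $E(x)$ satisfies $v\le e\le v+\varepsilon$ on $\mathcal X\times\Delta$.

*Proof.* Start with one mode whose promises are zero. Apply Theorem 1 as long as its first alternative fails. Cover $[0,1]^d$ by $N^{2d}$ cubes of side $N^{-2}$. At some state, each new mode has its promise in a cube that contains no earlier promise for that state. Hence the process stops with at most $M$ modes.

The first alternative then holds, and the minimax theorem supplies $\nu$. Propositions 2 and 3 give the last claim. ∎

## 4 Dually Robust Policies with Persistent Safety

We now allow all criteria of Definition 1, including $\gamma_i(x)=1$.

**Definition 5 (certificate).** A certificate consists of a number $\theta\in(0,1]$ and a library with $M$ modes and promises in $[0,1]^d$. It must satisfy (4), with $P_i$ replaced by $(1-\theta)P_i$ for each criterion with $b_i=0$. It *certifies* $z$ at $x$ if a convex combination of the $\zeta^m(x)$ dominates $z$.

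**Theorem 3 (horizon-free memory).** For any finite game as in Definition 1:

1. A certified vector is guaranteed by the corresponding library, even if the adversary observes the modes.
2. If $z\in K(x)$, then $z-\varepsilon\mathbf 1$ has a certificate at $x$. Its policy uses $O(nd\log(d/(\varepsilon\eta)))$ bits of memory.
3. For rational data, an exponential-space algorithm accepts if $z\in K(x)$ and rejects if no policy guarantees $z-\varepsilon\mathbf 1$.

*Proof.* For the first claim, iterate the certificate inequalities for $T$ steps. If $b_i=1$, the remainder is at most $\mathbb E\Gamma_T$, which tends to $\mathbb E\Gamma_\infty$. If $b_i=0$, the remainder is at most $(1-\theta)^T$, and the additional discount only lowers the rewards. In both cases the promise is at most $J_i$.

For the second claim and $\theta\in(0,1]$, define a discounted criterion by

$$
\gamma_i^\theta=(1-\theta)\gamma_i,\qquad (1-\gamma_i^\theta)\,r_i^\theta=\lambda_ir_i+\theta\gamma_ib_i .
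$$

Its payoff satisfies

$$
J_i^\theta=\mathbb E\sum_t(1-\theta)^t\Gamma_t\lambda_ir_i\quad(b_i=0),\qquad
1-J_i^\theta=\mathbb E\sum_t(1-\theta)^t\Gamma_t\lambda_i(1-r_i)\quad(b_i=1).
$$

Thus $J_i^\theta\uparrow J_i$ as $\theta\downarrow0$ in the first case, and $J_i^\theta\ge J_i$ in the second.

Let $\pi$ guarantee $z$. Adversary policies form a compact product of simplices, on which $J_i^\theta(x,\pi,\cdot)$ is continuous. For $b_i=0$, the closed sets $\{\mu:J_i^\theta\le z_i-\kappa\}$ decrease as $\theta\downarrow0$ and have empty intersection. Fix $\theta>0$ for which they are empty for all such $i$.

Perturb the criteria with $b_i=0$ by this $\theta$, and those with $b_i=1$ by $1/k$. For each $k$, Theorem 2 gives a library and an initial distribution promising at least $z-(d+3)\kappa\mathbf 1\ge z-\varepsilon\mathbf 1$. Pad each library to $M$ modes with zero promises. Since $M$ does not depend on $k$, the parameters converge along a subsequence as $k\to\infty$. The limit is the required certificate, and (2) bounds $\log M$.

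For the third claim, existence of a certificate for $z-\varepsilon\mathbf 1$ is an existential sentence over the reals. Its size is polynomial in $M$ and the input length. Such sentences are decidable in polynomial space [17], and $\log M$ is polynomial in the input length. ∎

**Remark 2.** Theorem 3 may exceed each budget in (1) by $\varepsilon$. Suppose some policy meets all budgets with margin $s\ge\varepsilon$. Mix its guarantee vector, with weight $\varepsilon/s$, into that of any feasible policy, and apply the theorem. The budgets are then met exactly, and the return falls by at most $\varepsilon+\varepsilon/s$.

**Proposition 4 (memory is necessary).** For every $k\ge1$, there is a deterministic discounted game with two states and $d$ criteria in which attaining a certain guarantee within $\varepsilon<1/(4k^2)$ requires at least $\binom{k+d-1}{d-1}$ modes.

*Proof.* Let $\mathcal U=\mathcal A=\Delta\cap k^{-1}\mathbb Z^d$. The first state has discount $1/2$ and rewards $\frac12\|a-\mathbf e_i\|^2$. It leads to an absorbing state with discount $0$ and rewards $1-\frac12\|u-\mathbf e_i\|^2$. Playing $u_1=a_0$ guarantees $\frac12\mathbf 1$. Against $a_0=a$, every policy satisfies

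$$
\sum_ia_iJ_i=\frac12-\frac14\,\mathbb E\|u_1-a\|^2\le\frac12-\frac{\Pr(u_1\ne a)}{2k^2}.
$$

Accuracy $\varepsilon$ forces $\Pr(u_1=a)>1/2$. So each $a$ needs a mode that plays it with probability above $1/2$ in the second state, and these modes are distinct. ∎

## 5 Long-Horizon Limits

We use the semialgebraic approach that goes back to Bewley and Kohlberg [18]. A function defined by a first-order formula over the reals is semialgebraic. A bounded semialgebraic function of $s>0$ has a convergent Puiseux expansion near zero [19]. It therefore has a limit at zero, and its derivative is $O(s^{\chi-1})$ for some $\chi\in(0,1)$.

**Theorem 4 (convergence of guarantees).** Let each $\gamma_i(x)\in[0,1]$ be a semialgebraic function of $s\in(0,1)$, with all other data fixed. Then $v(x,p)$ converges as $s\downarrow0$, uniformly on $\mathcal X\times\Delta$. If the data are rational and the discounts are polynomials in $s$ with rational coefficients, the limit at rational $p$ can be computed to any precision.

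*Proof.* Fix $x,p,\varepsilon$. The number $M$ does not depend on $s$. Let $F(s)$ be the supremum of $p\cdot z$ over vectors certified at $x$. It is bounded and semialgebraic, and Theorem 3 gives $F(s)\le v(x,p)\le F(s)+\varepsilon$.

The upper and lower limits of $v(x,p)$ therefore differ by at most $\varepsilon$, which is arbitrary. Convergence is uniform because every $v(x,\cdot)$ is 1-Lipschitz in $\ell_1$. For rational data, quantifier elimination computes the limit of $F$. ∎

This covers $\gamma\to1$ in (1) with undiscounted safety. It also covers joint limits of a task discount and a safety discount, the two discounts used in [1].

**Theorem 5 (Mertens conjectures with one informed player).** In every finite game of Section 2.2, $v_\lambda$ and $v^T$ converge uniformly to the same function $v_0$ as $\lambda\downarrow0$ and $T\to\infty$. The informed adversary uniformly guarantees $v_0(x,p)$.

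*Proof.* Theorem 4 gives convergence of $v_\lambda$. For mixed actions $\mu=(\mu_i)_i$, one for each type, let $p^+$ be the posterior proportional to $p_i\mu_i(a)f_i(y\mid x,u,a)$. On bounded functions define

$$
(\Psi g)(x,p)=\inf_\mu\max_u\ \mathbb E\big[r_i(x,u,a)+g(y,p^+)\big].
$$

The standard recursive formulas are $v^T=\Psi^T(0)/T$ and $v_\lambda=\lambda\Psi((1-\lambda)v_\lambda/\lambda)$ [20]. Ziliotto's Tauberian theorem [21] states that norm convergence of either family implies convergence of the other to the same limit, provided $\Psi$ is nonexpansive and $\lambda\mapsto\lambda\Psi(g/\lambda)$ is Lipschitz uniformly in $g$. Both conditions hold in the supremum norm, so $v^T\to v_0$.

For the uniform guarantee, fix $\varepsilon\le1/4$. Let $H_\lambda$, $E_\lambda$ and $e_\lambda$ be the fixed point, sets and support functions of Section 3 for the discount $1-\lambda$. The grid is the same for all $\lambda$, and $0\le e_\lambda\le\min\{1,v_\lambda+\varepsilon\}$. We establish two properties of $e_\lambda$.

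First, fix $(x,p)$ and consider the arrays

$$
Z_{a,i}=\sum_u\pi(u)S_{x,u,a}(z^{u,a,\bullet})_i,\qquad z^{u,a,y}\in E_\lambda(y).
$$

They form a compact convex set, namely the convex hull of the convex sets obtained from pure $u$. The vector $(\min_aZ_{a,i})_i$ lies in $\mathcal TE_\lambda(x)\subseteq E_\lambda(x)$. Hence

$$
\max_Z\min_\mu\sum_{a,i}p_i\mu_i(a)Z_{a,i}\le e_\lambda(x,p).
$$

Exchange the maximum and minimum, take $\pi$ pure, and maximize over continuations. This gives a $\mu$ such that

$$
\mathbb E\big[\lambda r_i(x,u,a)+(1-\lambda)e_\lambda(y,p^+)\big]\le e_\lambda(x,p)\quad\text{for every }u.\tag{14}
$$

Second, $H_\lambda$ is bounded and semialgebraic in $\lambda$, since being the greatest fixed point is a first-order condition. Its finitely many entries thus have derivatives $O(\lambda^{\chi-1})$ for a common $\chi\in(0,1)$. Moreover,

$$
\|e_\lambda-e_{\lambda'}\|_\infty\le N\|H_\lambda-H_{\lambda'}\|_\infty.\tag{15}
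$$

To see this, let $t=\|H_\lambda-H_{\lambda'}\|_\infty$, take $z\in E_\lambda(x)$, and put $z'=\max\{z-Nt\mathbf 1,0\}$. For each grid point $q$, either $q\cdot z'=0$ or $q\cdot z'\le q\cdot z-t$. So $z'\in E_{\lambda'}(x)$.

These two properties allow the construction of Mertens and Neyman [22], which we give in full. Put $\lambda(s)=s^{-1-\chi}$. By (15),

$$
\|e_{\lambda(s')}-e_{\lambda(s)}\|_\infty=O(s^{-\chi^2})\,\lambda(s)\qquad\text{when }|s'-s|\le2 .
$$

Choose $s_0$ so large that this norm and $|\lambda(s')-\lambda(s)|$ are both at most $\varepsilon\lambda(s)$ whenever $s,s'\ge s_0$ and $|s'-s|\le2$. Also require $\int_{s_0}^\infty\lambda(s)\,ds\le\varepsilon$ and $v_{\lambda(s_0)}\le v_0+\varepsilon$.

Let $p_t$ be the posterior given the public history $\mathcal F_t$. At time $t$ the adversary uses the $\mu$ of (14) at $(x_t,p_t)$ with $\lambda_t=\lambda(s_t)$. It then computes

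$$
g_t=p_{t+1}\cdot r(x_t,u_t,a_t),\qquad \ell_t=e_{\lambda_t}(x_{t+1},p_{t+1}),\qquad s_{t+1}=\max\{s_0,\ s_t+\ell_t-g_t+4\varepsilon\}.
$$

None of these updates requires knowledge of the protagonist's policy, and $\mathbb Eg_t$ is the expected reward at time $t$. Define

$$
Y_t=e_{\lambda_t}(x_t,p_t)+\int_{s_t}^\infty\lambda(s)\,ds\ \ge0 .
$$

Since $|s_{t+1}-s_t|\le2$, inequality (14) and the choice of $s_0$ give

$$
\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\le\lambda_t\,\mathbb E[\ell_t-g_t-(s_{t+1}-s_t)+3\varepsilon\mid\mathcal F_t]\le-\varepsilon\lambda_t .
$$

Therefore $\mathbb E\ell_t\le Y_0+\varepsilon$ and $\mathbb E\sum_t\lambda_t\le Y_0/\varepsilon$. The update also gives

$$
g_t\le\ell_t+4\varepsilon-(s_{t+1}-s_t)+\mathbf 1\{s_{t+1}=s_0\}.
$$

Summing, and using $s_T\ge s_0$ and $Y_0\le v_0(x,p)+3\varepsilon$, we obtain

$$
\frac1T\,\mathbb E\sum_{t<T}g_t\le v_0(x,p)+8\varepsilon+\frac{Y_0}{\varepsilon\lambda(s_0)T}
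$$

against every protagonist policy. Since $\varepsilon$ is arbitrary, the guarantee is uniform. ∎

## 6 Conclusion

In finite Markov games with observed states and actions, approximate dual robustness needs only an amount of memory that is independent of the horizon. One improvement step controls both the protagonist's memory and the resolution of the multiplier grid. It gives approximability under persistent safety, convergence as discounting vanishes, and both Mertens conjectures for a fixed type known to one player. The bound on the number of modes is exponential in the number of states, and we do not know whether this is necessary. The algorithms assume a known model, and unobserved disturbances are not covered.

## References

[1] Z. Li, C. Hu, Y. Wang, Y. Yang, and S. E. Li, "Safe reinforcement learning with dual robustness," arXiv:2309.06835, 2023.

[2] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

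[3] T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, and C. Wiltsche, "On stochastic games with multiple objectives," in *MFCS*, 2013.

[4] R. Brenguier and V. Forejt, "Decidability results for multi-objective stochastic games," arXiv:1605.03811, 2016.

[5] P. Ashok, K. Chatterjee, J. Křetínský, M. Weininger, and T. Winkler, "Approximating values of generalized-reachability stochastic games," in *LICS*, 2020.

[6] V. Kamble, P. Loiseau, and J. Walrand, "An approximate dynamic programming approach to repeated games with vector losses," *Oper. Res.*, vol. 72, 2024.

[7] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[8] J.-F. Mertens, "Repeated games," in *Proc. International Congress of Mathematicians*, Berkeley, 1986.

[9] B. Ziliotto, "Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$," *Ann. Probab.*, vol. 44, 2016.

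[10] D. Rosenberg, "Zero sum absorbing games with incomplete information on one side: Asymptotic analysis," *SIAM J. Control Optim.*, vol. 39, 2000.

[11] B. Ziliotto, "Mertens conjectures in absorbing games with incomplete information," *Ann. Appl. Probab.*, vol. 34, 2024.

[12] D. Rosenberg and N. Vieille, "The maxmin of recursive games with incomplete information on one side," *Math. Oper. Res.*, vol. 25, 2000.

[13] D. Rosenberg, E. Solan, and N. Vieille, "Stochastic games with a single controller and incomplete information," *SIAM J. Control Optim.*, vol. 43, 2004.

[14] K. L. Judd, S. Yeltekin, and J. Conklin, "Computing supergame equilibria," *Econometrica*, vol. 71, 2003.

[15] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

[16] H. Ishii, "Perron's method for Hamilton–Jacobi equations," *Duke Math. J.*, vol. 55, 1987.

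[17] J. Canny, "Some algebraic and geometric computations in PSPACE," in *STOC*, 1988.

[18] T. Bewley and E. Kohlberg, "The asymptotic theory of stochastic games," *Math. Oper. Res.*, vol. 1, 1976.

[19] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[20] J.-F. Mertens, S. Sorin, and S. Zamir, *Repeated Games*. Cambridge University Press, 2015.

[21] B. Ziliotto, "A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games," *Math. Oper. Res.*, vol. 41, 2016.

[22] J.-F. Mertens and A. Neyman, "Stochastic games," *Int. J. Game Theory*, vol. 10, 1981.
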